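\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf THE DIRICHLET PROCESS ON A LARGE NUMBER OF SETS:}
\vspace{2pt}
\centerline{\large\bf THE BEST POSSIBLE GAUSSIAN APPROXIMATION}
\vspace{.4cm}

\begin{quotation}
\noindent{\it Abstract:}
Let $P_a$ be a Dirichlet process with concentration parameter $a$. On any
fixed list of sets, the centered and scaled process converges in total
variation to a Brownian bridge as $a\to\infty$. We ask how long the list can
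be if the sets may be chosen freely, and how small the error can be made. We
show that, as $a$ and $k$ tend to infinity in any manner, the smallest total
variation distance between $k$ linear functionals of $P_a$ and a nonsingular
$k$-dimensional normal law is asymptotically equivalent to the total variation
distance between $N(0,1)$ and $N(0,1+k/a)$. The lower bound holds for all base
measures and needs no moment assumptions beyond the existence of the
functionals. It is attained by independent sets of probability one half.
Convergence is therefore possible if and only if $k=o(a)$, and for
$1\ll k\ll a$ the best error is asymptotic to $k/(a\sqrt{2\pi e})$. The lower
bound also applies to the posterior, whatever the data are.

\vspace{9pt}
\noindent{\it Key words and phrases:}
Bayesian nonparametrics, Bernstein--von Mises theorem, Brownian bridge,
Dirichlet process, high dimension, total variation.
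\end{quotation}

\section{Introduction}

A nonparametric prior is usually examined through finitely many of its
features, such as the probabilities of some sets or the means of some
functions. The standard prior is the one introduced by Ferguson (1973). Let
$H$ be a probability measure on a measurable space
$(\mathfrak X,\mathcal A)$ and let $a>0$. A random probability measure $P_a$
is a Dirichlet process, written $P_a\sim DP(a,H)$, if
$(P_a(A_1),\ldots,P_a(A_k))$ is Dirichlet distributed with parameters
$(aH(A_1),\ldots,aH(A_k))$ for every finite measurable partition
$A_1,\ldots,A_k$. Given a sample $x_1,\ldots,x_n$ from $P_a$, the posterior is
$DP(a^*,H^*)$, where
\begin{equation}\label{post}
a^*=a+n,\qquad H^*=\frac{aH+\sum_{i=1}^n\delta_{x_i}}{a+n}.
\end{equation}

We use Ferguson's series representation. Let $(g_i,\theta_i)$ be the points of
a Poisson process on $(0,\infty)\times\mathfrak X$ with intensity
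$a\,g^{-1}e^{-g}\,dg\,H(d\theta)$. Then
\begin{equation}\label{series}
P_a=\sum_iJ_i\delta_{\theta_i},\qquad J_i=g_i/G,\qquad G=\sum_ig_i,
\end{equation}
and $G$ is a Gamma$(a,1)$ variable independent of $P_a$. For a measurable
$f:\mathfrak X\to\R^k$, the integral $X=\int f\,dP_a$ converges absolutely
almost surely if and only if $\int\log(1+|f|)\,dH<\infty$ (Feigin and Tweedie
1989). We call such an $f$ \emph{admissible}. Let $Y=f(\theta)$ with
$\theta\sim H$, and put $W=(G/a)X=a^{-1}\sum_ig_if(\theta_i)$. The exponential
formula for Poisson processes gives
\begin{equation}\label{cf}
Ee^{i\ip tW}=\exp\bigl\{-aE\log\bigl(1-i\ip tY/a\bigr)\bigr\},
\qquad t\in\R^k,
\end{equation}
which is a form of the identity of Cifarelli and Regazzini (1990). The
construction of Sethuraman (1994) gives
\begin{equation}\label{fix}
X\overset d=(1-V)X+VY,
\end{equation}
where $V\sim\text{Beta}(1,a)$ and the three variables on the right are
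independent. See Letac and Piccioni (2014) for these facts in $\R^k$.

Al Labadi and Zarepour (2011) studied the process
\[
D_a(S)=\sqrt a\,\bigl(P_a(S)-H(S)\bigr)
\]
for large $a$. Its limit is the Brownian bridge $B_H$, the centered Gaussian
process with covariance $H(S\cap S')-H(S)H(S')$. They obtained the convergence
of $(D_a(S_1),\ldots,D_a(S_k))$, for fixed and possibly overlapping sets, from
Scheff\'e's theorem, and observed in their Remark~1 that it holds in total
variation. Hu and Zhang (2020) extended the weak convergence to other
stick-breaking priors. For the posterior, see Lo (1987) and Ray and van der
Vaart (2020).

That remark suggests a question. \emph{On how many sets at once can $D_a$ be
indistinguishable from a Brownian bridge?} The answer depends on how the sets
overlap, so we ask for the best choice of sets, and more generally of
functions. Write $\TV$ for the total variation distance, that is, the largest
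difference between the probabilities that two laws give to one event. Define
\begin{equation}\label{def}
\delta^*(a,k)=\inf\ \TV\Bigl(\int f\,dP_a,\ N(\mu,\Omega)\Bigr),
\end{equation}
where the infimum is over all base measures $H$, all admissible $f$ with
values in $\R^k$, all $\mu\in\R^k$ and all positive definite $\Omega$. Let
$\varphi$ and $\Phi$ be the standard normal density and distribution function.
For $\tau>0$, let $r_\tau>0$ be given by
$r_\tau^2=(1+\tau)\tau^{-1}\log(1+\tau)$, and put
\begin{equation}\label{Lambda}
\Lambda(\tau)=\TV\bigl(N(0,1),N(0,1+\tau)\bigr)
=2\Bigl\{\Phi(r_\tau)-\Phi\bigl(r_\tau/\sqrt{1+\tau}\bigr)\Bigr\}.
\end{equation}
The function $\Lambda$ is continuous, tends to $1$ as $\tau\to\infty$, and
satisfies $\Lambda(\tau)\sim\varphi(1)\tau=\tau/\sqrt{2\pi e}$ as
$\tau\to0$. We prove that
\[
\delta^*(a,k)\sim\Lambda(k/a)\qquad\text{as }\min(a,k)\to\infty,
\]
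and that this value is attained by $D_a$ and $B_H$ on $k$ independent sets of
probability $1/2$.

The closest earlier results concern the cells of a partition, where one
approximates a Dirichlet density of growing dimension. Ghosal (2000) and
Boucheron and Gassiat (2009) gave sufficient conditions for posterior
normality in this setting. Katsevich (2023) showed that, with $k$ cells and
$n$ observations, the total variation error of the Laplace approximation has
order $k/\sqrt n$ times a model-dependent factor that is at least one, so that
this approximation needs $k=o(\sqrt n)$. Our results show that overlapping
sets can reach the square of this range, and that no choice of functionals can
go further. We know of no earlier lower bound that is valid for all choices.
The problem of finding a base measure that produces a prescribed law for a
single mean is treated by Gaffi, Lijoi and Pr\"unster (2025).

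The form of the answer recalls the theorem of Diaconis and Freedman (1987) on
the first $k$ coordinates of a random point on a sphere, where the distance is
also governed by two normal laws with different variances. Our lower bounds
use two established devices. One is integration by parts for Poisson
processes, as in Peccati, Sol\'e, Taqqu and Utzet (2010). The other is the
generator form of Stein's method (Barbour 1990), which we apply to the Markov
chain of Feigin and Tweedie (1989) that underlies (\ref{fix}).

\section{Total Variation Asymptotics of the Dirichlet Process}

Throughout this section, limits are taken along a sequence on which
$a\to\infty$ and $k\to\infty$. The base measure, the sets and the function $f$
may change along the sequence, and its index is suppressed. We write $Z$ for a
standard normal vector in $\R^k$ and $N$ for a standard normal variable, both
independent of everything else. We put
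\[
u(x)=\frac{|x|^2-k}{\sqrt{2k}},\qquad x\in\R^k,
\]
so that $u(Z)\overset d\to N$.

We begin with the sets that turn out to be optimal. Call $S_1,\ldots,S_k$
\emph{independent halves} if they are independent events under $H$, each of
probability $1/2$. If $H$ is a continuous distribution function on $\R$, one
may take for $S_j$ the set of $x$ such that the $j$th binary digit of $H(x)$
is $1$. For such sets, $(2B_H(S_j))_{j\le k}\overset d=Z$. The first lemma says
that the Dirichlet process differs from this essentially by a common random
scale. It is proved in the appendix.

\begin{lemma}\label{L1}
Let $T_a=a\sum_iJ_i^2$. There are absolute constants $C$ and $a_0$ such that,
for $a\ge a_0$, $k\ge1$ and independent halves $S_1,\ldots,S_k$,
\[
\TV\Bigl(\bigl(2D_a(S_j)\bigr)_{j\le k},\ \sqrt{T_a}\,Z\Bigr)\le C\sqrt k/a .
\]
\end{lemma}

\begin{theorem}\label{T1}
Let $S_1,\ldots,S_k$ be independent halves. Then, as $\min(a,k)\to\infty$,
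\[
\TV\Bigl(\bigl(D_a(S_j)\bigr)_{j\le k},\ \bigl(B_H(S_j)\bigr)_{j\le k}\Bigr)
\sim\Lambda(k/a).
\]
\end{theorem}

\begin{proof}
By passing to subsequences we may assume $k/a\to\tau\in[0,\infty]$. If
$\tau<\infty$, then $\sqrt k/a=o(\Lambda(k/a))$, so by Lemma~\ref{L1} it is
enough to show that $\TV(\sqrt{T_a}Z,Z)\sim\Lambda(k/a)$.

We have $T_a=a\sum_ig_i^2/G^2$, and $T_a$ is independent of $G$. Hence
\[
ET_a=\frac a{a+1},\qquad ET_a^2=\frac{a^2(a+6)}{(a+1)(a+2)(a+3)},\qquad
aE(T_a-1)^2\to2 .
\]
The central limit theorem for $(\sum g_i^2,G)$ and the delta method give the
known limit $\sqrt a(T_a-1)\overset d\to N(0,2)$ (see Joyce, Krone and Kurtz
2002); the variance is $\int_0^\infty(g^2-2g)^2g^{-1}e^{-g}dg=2$. It follows
that $a(T_a-1)^2$ is uniformly integrable. Let $p_s$ be the density of
$\sqrt sZ$.

Suppose that $0<\tau<\infty$. Put $K=\sqrt{k/2}\,(T_a-1)$, which converges in
distribution to $K_\infty\sim N(0,\tau)$. A Taylor expansion gives
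\[
\log\frac{p_{T_a}(Z)}{p_1(Z)}
=-\frac k2\log T_a+\frac{|Z|^2}2\Bigl(1-\frac1{T_a}\Bigr)
=u(Z)K-\frac{K^2}2+o_P(1).
\]
Realize the convergence of $u(Z)$ and of $K$ almost surely on the two factors
of a product space. The likelihood ratio and its limit
$\exp(NK_\infty-K_\infty^2/2)$ both have mean one, so the convergence holds in
$L^1$ by Scheff\'e's theorem. Therefore
\[
\TV(\sqrt{T_a}Z,Z)\to\tfrac12E\Bigl|E\bigl[e^{NK_\infty-K_\infty^2/2}\mid
N\bigr]-1\Bigr|=\TV(N+K_\infty,N)=\Lambda(\tau).
\]

Suppose that $\tau=0$. Differentiation in $s$ gives
$\|\partial_s^jp_s\|_1\le Ck^{j/2}s^{-j}$ for $j=1,2,3$. Writing $\dot p$ and
$\ddot p$ for the first two derivatives at $s=1$, it also gives
\[
\|\ddot p\|_1=E\Bigl|\tfrac14(|Z|^2-k)^2-|Z|^2+\tfrac k2\Bigr|
\sim\tfrac k2E|N^2-1|=2k\varphi(1).
\]
With $\rho=\sqrt k\,|s-1|$, we have for every $s>0$
\[
\bigl\|p_s-p_1-(s-1)\dot p-\tfrac12(s-1)^2\ddot p\bigr\|_1
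\le C\rho^2\min(1,\rho).
\]
This follows from Taylor's formula if $\rho\le1/2$ and from the triangle
inequality otherwise. At $s=T_a$ the right side has mean $o(k/a)$, by uniform
integrability. Also $|ET_a-1|\,\|\dot p\|_1=O(\sqrt k/a)=o(k/a)$. Thus
\[
\TV(\sqrt{T_a}Z,Z)=\tfrac14E(T_a-1)^2\,\|\ddot p\|_1+o(k/a)\sim\varphi(1)k/a .
\]

Finally, let $\tau=\infty$. Discarding coordinates cannot increase the
distance. Keeping $\lfloor\tau'a\rfloor$ of them shows that its lower limit is
at least $\Lambda(\tau')$ for every $\tau'$. So the distance tends to $1$.
\end{proof}

We now show that no other choice does better. Since $P_a$ has total mass one,
an invertible affine map of $f$ induces the same map of $\int f\,dP_a$. We may
therefore take the normal law in (\ref{def}) to be that of $Z$. In the next
two lemmas, $H$ and the admissible function $f$ are arbitrary, and
\[
X=\int f\,dP_a,\qquad \delta=\TV(X,Z).
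\]
The idea in both is that $u(X)$ cannot be as concentrated as $u(Z)$. A
computation of $\Var u(X)$ would not be enough, because this variance may be
infinite, or may be due to events that total variation does not see.

\begin{lemma}\label{L2}
If $k/a\to\tau\in(0,\infty)$, then $\liminf\delta\ge\Lambda(\tau)$.
\end{lemma}

\begin{proof}
We may pass to a subsequence on which $\delta$ converges, and we may assume
that the limit is less than $1$. Let $\nu$ be $a$ times the law of $Y/a$. Then
$W=\sum g_iy_i$, where $(g_i,y_i)$ is a Poisson process with intensity
$g^{-1}e^{-g}dg\,\nu(dy)$.

\emph{Step 1: bounds on $\nu$.} Apply Chebyshev's inequality to $|Z|^2$,
$\ip eZ$ and $G$. Since $\delta$ stays away from $1$ and $k/a$ is bounded,
there are constants $R,c_0>0$ such that, eventually, for all unit vectors $e$,
\begin{equation}\label{typ}
\Pr\bigl\{\,\bigl||W|^2-k\bigr|\le R\sqrt k,\ |\ip eW|\le R\,\bigr\}\ge c_0 .
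\end{equation}
Put $I_e=\int\min(1,\ip ey^2)\,\nu(dy)$. By (\ref{typ}) and (\ref{cf}),
\[
c_0\exp(-R^2/2)\le E\exp(-\ip eW^2/2)=E\exp(iN\ip eW)
\le E\exp\{-\tfrac14\min(1,N^2)I_e\}.
\]
The right side tends to zero as $I_e\to\infty$. Hence $\sup_eI_e\le C_0$ for a
constant $C_0$. If $e$ is uniform on the sphere, the Paley--Zygmund inequality
gives $\Pr\{\ip ey^2\ge|y|^2/(2k)\}\ge1/12$. Averaging $I_e$ over $e$, we get
\begin{equation}\label{tail}
\nu\{|y|>M\}\le24\,C_0k/M^2,\qquad 0<M\le\sqrt k .
\end{equation}

Fix a small $p>0$. By (\ref{tail}) there is a constant $M\ge1$ such that,
eventually, $\nu=\nu_0+\nu_1$, where $\nu_0$ is carried by $\{|y|\le M\}$ and
$\nu_1$ has total mass exactly $pa$. The two measures need not be mutually
singular. Write the Poisson process as the superposition of the two
corresponding independent processes, so that $W=W_0+W_1$ and $G=G_0+G_1$. Put
\[
m=EW_0=\int y\,\nu_0(dy),\qquad \xi=W_0-m,\qquad
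\Sigma=E\xi\xi^T=\int yy^T\nu_0(dy).
\]
From now on, constants implied by $O(\cdot)$ may depend on $p$. We have
$\|\Sigma\|\le C_0M^2$ for the operator norm, and
$|m|^2\le a\|\Sigma\|=O(k)$. For $j\ge2$, the $j$th cumulant of $\ip z\xi$ is
$(j-1)!\int\ip zy^j\nu_0(dy)$. Hence, for $z\in\R^k$ and for symmetric
matrices $A$ with $\|A\|=O(1)$,
\begin{equation}\label{mom}
E\ip z\xi^4=O(|z|^4),\qquad
\Var\ip\xi{A\xi}=2\tr\bigl((A\Sigma)^2\bigr)+6\int\ip y{Ay}^2\nu_0(dy)=O(k).
\end{equation}

\emph{Step 2: the bounded part carries almost all of the norm.} We claim that,
for all sufficiently small $p$,
\begin{equation}\label{trace}
\liminf\ k^{-1}\tr\Sigma\ \ge\ (1-p^{1/4})^2 .
\end{equation}
The variable $G_1$ is Gamma$(pa,1)$ and is independent of $(W_0,W_1/G_1)$.
Condition on the latter pair, and consider the convex quadratic
$\omega(s)=|W_0+sW_1/G_1|^2$. It satisfies $\omega(G_1)=|W|^2$ and
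$G_1\omega'(G_1)=2\ip W{W_1}$. On the event
\begin{equation}\label{bad}
\bigl||W|^2-k\bigr|\le R\sqrt k,\qquad \ip W{W_1}\ge p^{1/4}k,\qquad
G_1\le2pa,
\end{equation}
the variable $G_1$ therefore lies in
$\{s:|\omega(s)-k|\le R\sqrt k,\ \omega'(s)\ge p^{-3/4}k/a\}$. This is an
interval of length at most $2Rp^{3/4}a/\sqrt k$. The density of $G_1$ is
eventually at most $(pa)^{-1/2}$. So (\ref{bad}) has probability at most
$2Rp^{1/4}\sqrt{a/k}$, which is below $c_0/2$ when $p$ is small.

Now use (\ref{typ}) with $e$ parallel to $m$, and note that
$\Pr\{G_1>2pa\}\to0$. With probability at least $c_0/2-o(1)$ we have both
$|W|^2=k+O(\sqrt k)$ and
\[
|W|\,|\xi|\ge\ip W\xi=|W|^2-\ip W{W_1}-\ip Wm\ge(1-p^{1/4})k-O(\sqrt k).
\]
Since $|\xi|^2=\tr\Sigma+O_P(\sqrt k)$ by (\ref{mom}), this proves
(\ref{trace}).

\emph{Step 3: conditioning.} Fix $0<r<r'$. We have the identity
\[
\frac{|W|^2-2kG/a+k}{\sqrt{2k}}=(G/a)^2u(X)+\sqrt{k/2}\,(G/a-1)^2 .
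\]
Put $v=W_1+m$, so that $W=\xi+v$. On the event $\{|u(X)|\le r\}$, and outside
an event of probability $o(1)$, the left side of the identity lies in
$[-r',r']$ and $|v|\le|W|+|\xi|\le C_1\sqrt k$ for a constant $C_1$.
Conditioning on $(W_1,G_1)$ gives
\begin{equation}\label{cond}
\Pr\{|u(X)|\le r\}\le\sup_{|v|\le C_1\sqrt k}\ \sup_{c\in\R}\
\Pr\{|Q+L-c|\le r'\}+o(1),
\end{equation}
where $v$ is now deterministic and
\[
Q=\frac{|\xi|^2-\sum g_i^2|y_i|^2}{\sqrt{2k}},\qquad L=\sum h(g_i,y_i),\qquad
h(g,y)=\frac{g^2|y|^2+2g\ip vy-2gk/a}{\sqrt{2k}} .
\]
The sums run over the Poisson process with intensity
$\pi(dg,dy)=g^{-1}e^{-g}dg\,\nu_0(dy)$. Fix any sequence of vectors $v$ with
$|v|\le C_1\sqrt k$. Then $\Var L=\int h^2d\pi=O(1)$.

\emph{Step 4: $Q$ is asymptotically normal and independent of $L$.} For a
point $(g,y)$, write $z=gy$ and $q=\ip z\xi/\sqrt{2k}$. Note that
$\int z\,d\pi=m$ and $\int zz^Td\pi=\Sigma$. Adding the point $(g,y)$ to the
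process changes $Q$ by $2q$ and $L$ by $h$. Moreover
$\sqrt{2k}\,Q=\sum_i\ip{z_i}{\xi-z_i}-\ip m\xi$. The Mecke formula (Last and
Penrose 2017, Theorem~4.1) states that
$E\sum_{x\in\Pi}F(x,\Pi)=\int EF(x,\Pi+\delta_x)\,\pi(dx)$ for a Poisson
process $\Pi$ with intensity $\pi$. It gives
\[
E\bigl[Qe^{isQ+itL}\bigr]
=E\Bigl[e^{isQ+itL}\int q\,\bigl(e^{2isq+ith}-1\bigr)\,d\pi\Bigr].
\]
For bounded $s$ and $t$, the integrand is
$q(e^{ith}-1)+2isq^2+O(|q|^3+q^2|h|)$. We treat the three terms in turn.

The first integrates to $b^T\xi/\sqrt{2k}$, where
$b=\int z(e^{ith}-1)\,d\pi$. By the Cauchy--Schwarz inequality,
$|b|^2\le t^2\|\Sigma\|\int h^2d\pi=O(1)$. So this term is $O(k^{-1/2})$ in
$L^2$. For the second, (\ref{mom}) shows that
$2\int q^2d\pi=\ip\xi{\Sigma\xi}/k$ is within $O(k^{-1/2})$ in $L^2$ of
\[
\sigma_1^2=k^{-1}\tr(\Sigma^2)\ge(k^{-1}\tr\Sigma)^2 .
\]
For the third, (\ref{mom}) gives
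$E\int q^4d\pi=O(k^{-2}\int|z|^4d\pi)=O(1/k)$. By the Cauchy--Schwarz
inequality, $E\int(|q|^3+q^2|h|)\,d\pi=O(k^{-1/2})$.

Thus $\phi(s)=Ee^{isQ+itL}$ satisfies
$\phi'(s)=-\sigma_1^2s\,\phi(s)+O(k^{-1/2})$. Integrating from $0$ to $t$, we
get
\begin{equation}\label{fact}
Ee^{it(Q+L)}=e^{-\sigma_1^2t^2/2}\,Ee^{itL}+o(1).
\end{equation}

\emph{Step 5: $L$ has a normal component.} Write $L=L'+L''$, where $L'$ is
the sum over the points with $y$ in $B=\{y:|\ip vy|\le k^{1/4}\}$. The two
summands are independent, and
$\nu_0(B^c)\le\ip v{\Sigma v}/\sqrt k=O(\sqrt k)$. Write
$h=g\{gh_1(y)+h_2(y)\}$ with $h_1(y)=|y|^2/\sqrt{2k}$. We have
$\int(h_1^2+h_2^2)\,d\nu_0=O(1)$, and $|h_1|+|h_2|=O(k^{-1/4})$
$\nu_0$-almost everywhere on $B$. Hence
$\int_{\{y\in B\}}|h|^3d\pi\to0$, and so
\[
Ee^{it(L'-EL')}=e^{-\sigma_2^2t^2/2}+o(1),\qquad \sigma_2^2=\Var L' .
\]
The probability density $ge^{-g}$ has variance $2$. Therefore, whatever $h_2$
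is,
\[
\sigma_2^2=\int_B\int_0^\infty(gh_1+h_2)^2ge^{-g}\,dg\,d\nu_0
\ge\frac1k\int_B|y|^4\,\nu_0(dy)\ge\frac{(\tr\Sigma)^2}{ak}-o(1).
\]
The last step uses the bound on $\nu_0(B^c)$, the Cauchy--Schwarz inequality
and $\nu_0(\R^k)\le a$.

By (\ref{trace}),
$\liminf(\sigma_1^2+\sigma_2^2)\ge\sigma^2:=(1+\tau)(1-p^{1/4})^4$. The
numbers $\sigma_1,\sigma_2$ are bounded and $L''-EL''$ is tight. So
(\ref{fact}) shows that every subsequence of $Q+L-EL$ has a further
subsequence converging to the convolution of $N(0,\sigma^2)$ with some
probability law. The limit is continuous, so the distribution functions
converge uniformly. It gives mass at most $\Pr\{\sigma|N|\le r'\}$ to any
interval of length $2r'$. Insert this in (\ref{cond}), and let
$r'\downarrow r$ and $p\downarrow0$. We obtain
\[
\limsup\Pr\{|u(X)|\le r\}\le\Pr\{\sqrt{1+\tau}\,|N|\le r\}.
\]
Since $\Pr\{|u(Z)|\le r\}\to\Pr\{|N|\le r\}$, the choice $r=r_\tau$ and
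(\ref{Lambda}) complete the proof.
\end{proof}

When $k=o(a)$, the effect to be detected tends to zero, so a limit theorem for
$u(X)$ does not suffice. We use the exact relation (\ref{fix}) instead. Below,
$\osc\psi=\sup\psi-\inf\psi$.

\begin{lemma}\label{L3}
If $k\to\infty$ and $k/a\to0$, then $\liminf a\delta/k\ge\varphi(1)$.
\end{lemma}

\begin{proof}
Since $\varphi(1)<1$, we may assume that $\delta\le k/a$. Let $V$ and $Y$ be
as in (\ref{fix}), and recall that $EV^j=j!/\{(a+1)\cdots(a+j)\}$. Put
$\eta=\sqrt{2/k}$. For $x\in\R^k$ and $x'=(1-V)x+VY$,
\begin{equation}\label{step}
u(x')=(1-\epsilon)u(x)+\Delta+\ell,
\end{equation}
where
\[
\epsilon=2V-V^2,\qquad \Delta=\frac{V^2|Y|^2-k\epsilon}{\sqrt{2k}},\qquad
\ell=\eta V(1-V)\ip xY .
\]
Here $E\epsilon=2/(a+2)$ and $E\epsilon^2=O(a^{-2})$. Define
\[
\alpha=E[\Delta;|\Delta|\le1],\qquad \beta=E\min(1,\Delta^2),\qquad
b=|\alpha|+\beta+k/a^2 .
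\]
For a fixed smooth function $\gamma$ on $\R$ with compact support, put
\[
\mathcal L\gamma(x)=E\gamma(u(x'))-\gamma(u(x)),\qquad
\psi(s)=\gamma''(s)-s\gamma'(s),\qquad
\Gamma(s)=E\gamma(N+s)-E\gamma(N).
\]
By (\ref{fix}), $E\mathcal L\gamma(X)=0$. Hence
\begin{equation}\label{stein}
|E\mathcal L\gamma(Z)|\le\delta\,\osc\mathcal L\gamma .
\end{equation}
We evaluate both sides. Implied constants may depend on $\gamma$.

\emph{Step 1: projections.} Let $\zeta=\ip eY/a$. We claim that, uniformly
over unit vectors $e$,
\begin{equation}\label{proj}
aE[\zeta;|\zeta|\le1]\to0,\qquad aE[\zeta^2;|\zeta|\le1]\to1,\qquad
aE\min(1,|\zeta|^3)\to0 .
\end{equation}
Take any sequence of unit vectors. Since $\delta\to0$ and $G/a\to1$ in
probability, $\ip eW\overset d\to N$. The characteristic functions converge
locally uniformly, and hence so do their continuous logarithms. By (\ref{cf}),
$aE\log(1-it\zeta)\to t^2/2$. Using $t=1$ and $t=\sqrt2$, we find
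\[
aE\arctan\zeta\to0,\qquad aE\log(1+\zeta^2)\to1,\qquad
aE\log\Bigl(1+\frac{\zeta^4}{1+2\zeta^2}\Bigr)\to0 .
\]
The last logarithm dominates a constant multiple of $\min(1,\zeta^4)$ and of
$|\log(1+\zeta^2)-\zeta^21_{\{|\zeta|\le1\}}|$. This gives the second limit in
(\ref{proj}), and then the third by the Cauchy--Schwarz inequality. The first
follows because
$|\arctan\zeta-\zeta1_{\{|\zeta|\le1\}}|\le2\min(1,|\zeta|^3)$.

\emph{Step 2: the right side of (\ref{stein}).} We show that, uniformly in
$x\in\R^k$,
\begin{equation}\label{gen}
\mathcal L\gamma(x)=\frac2a\,\psi(u(x))
+O\bigl(|\alpha|+\beta+\sqrt{\beta/a}\bigr)+o(1/a).
\end{equation}
Let $\gamma$ be supported in $[-K,K]$ with $K\ge1$. Write $u=u(x)$ and
$x=|x|e$. Then $\ell=\sqrt{2(1+\eta u)}\;aV(1-V)\zeta$.

Suppose that $|u|>4(K+1)$, so that $\gamma(u)=\psi(u)=0$. By (\ref{step}),
$|u(x')|\le K$ is possible only if $\epsilon\ge1/2$, or $|\Delta|\ge1$, or
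$|\ell|\ge|u|/4$. The last inequality implies $aV|\zeta|\ge1/4$. The three
probabilities are $O(a^{-2})$, at most $\beta$, and
$O(E\min(1,|\zeta|^3))=o(1/a)$. This proves (\ref{gen}) for such $x$.

Suppose that $|u|\le4(K+1)$. Replace $\Delta$ by
$\Delta1_{\{|\Delta|\le1\}}$ and $\zeta$ by $\zeta1_{\{|\zeta|\le1\}}$. This
changes $\mathcal L\gamma(x)$ by $O(\beta)+o(1/a)$. After the replacement,
(\ref{proj}) and the independence of $V$ and $\zeta$ give
\[
E\ell=o(1/a),\qquad E\ell^2=4/a+o(1/a),\qquad E|\ell|^3=o(1/a).
\]
So the increment $w=-\epsilon u+\Delta+\ell$ satisfies, up to errors $o(1/a)$,
\[
Ew=-2u/a+\alpha,\qquad Ew^2=4/a+O(\beta+\sqrt{\beta/a}),\qquad
E|w|^3=O(\beta).
\]
Taylor's formula for $\gamma(u+w)$ now gives (\ref{gen}).

\emph{Step 3: the left side of (\ref{stein}).} We show that
\begin{equation}\label{gauss}
E\mathcal L\gamma(Z)=E\Gamma(\Delta)+o(b).
\end{equation}
The error $o(1/a)$ in (\ref{gen}) is too large for this purpose, so we compute
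exactly. Condition on $(V,Y)$, and for $0\le s\le1$ put
$U_s=u(\sqrt{1-s\epsilon}\,Z+\sqrt s\,VY)$. Thus $U_0=u(Z)$ and
$U_1=u((1-V)Z+VY)$. By the formula for the noncentral chi-square law, the
characteristic function of $U_s$ is
\[
\chi_s(t)=e^{-it/\eta}\bigl(1-i\eta t(1-s\epsilon)\bigr)^{-k/2}
\exp\{sz_s(\Delta+\epsilon/\eta)\},\qquad
z_s=\frac{it}{1-i\eta t(1-s\epsilon)} .
\]
Since $\partial_sz_s=-\eta\epsilon z_s^2$, we have
\begin{equation}\label{ode}
\partial_s\chi_s
=\bigl\{z_s\Delta-sz_s^2\,\epsilon(\epsilon+\eta\Delta)\bigr\}\chi_s .
\end{equation}
In the following estimates the implied constants may grow polynomially in
$|t|$, but they do not depend on $s$, $k$, $V$ or $Y$. We have $|\chi_s|\le1$
and $z_s=it+O(\eta)$. Also $\chi_0=e^{-t^2/2}+O(\eta)$, because $u(Z)$ is a
standardized sum of $k$ independent copies of a variable with a finite third
moment. Differentiating $e^{-its\Delta}\chi_s$ in $s$ and using (\ref{ode}),
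we get
\begin{equation}\label{rough}
\rho_s:=\chi_s-e^{its\Delta-t^2/2}=O\bigl(\eta(1+|\Delta|)+\epsilon^2\bigr).
\end{equation}

Let $|\Delta|\le1$. By (\ref{ode}), the derivative of $\rho_s$ at $s=0$ is
$(z_0\chi_0-ite^{-t^2/2})\Delta$. The coefficient of $\Delta$ is $O(\eta)$ and
does not depend on $(V,Y)$. Differentiating (\ref{ode}) gives
$\partial_s^2\chi_s=z_s^2\Delta^2\chi_s+O(\epsilon^2+\epsilon|\Delta|)$, and
so $\partial_s^2\rho_s=O(\eta\Delta^2+\epsilon^2+\epsilon|\Delta|)$ by
(\ref{rough}). Apply Taylor's formula to $\rho_1-\rho_0$, and integrate
against the rapidly decreasing Fourier transform of $\gamma$. The result is
\[
E[\gamma(U_1)-\gamma(U_0)\mid V,Y]-\Gamma(\Delta)
=c_k\Delta+O(\eta\Delta^2+\epsilon^2+\epsilon|\Delta|),
\]
where $c_k=O(\eta)$ is deterministic.

For $|\Delta|>1$, the left side of the last display is
$O(\eta^{1/2}+\epsilon^2)$. This follows from (\ref{rough}) if
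$|\Delta|\le\eta^{-1/2}$. Otherwise, note that $U_1$ has conditional mean
$\Delta$ and conditional variance $1-\epsilon^2+2\eta(1-\epsilon)\Delta$. By
Chebyshev's inequality, the conditional means of $\gamma(U_1)$ and
$\gamma(N+\Delta)$ are both $O(1/|\Delta|)$, while
$E\gamma(U_0)-E\gamma(N)=O(\eta)$.

Averaging over $(V,Y)$, the error in (\ref{gauss}) is
$O(\eta|\alpha|+\eta^{1/2}\beta+a^{-2}+\sqrt\beta/a)$. This is $o(b)$, because
$a^{-2}\le b/k$ and $k\to\infty$.

\emph{Step 4: the size of $\Delta$.} Combine (\ref{stein}), (\ref{gen}) and
(\ref{gauss}). Since $\delta\to0$ and $\delta/a\le k/a^2\le b$, we obtain, for
each fixed $\gamma$,
\begin{equation}\label{key}
|E\Gamma(\Delta)|\le\frac{2\delta}a\,\osc\psi+o(b).
\end{equation}
If $\gamma$ is chosen with $\Gamma'(0)=1$, then
$E\Gamma(\Delta)=\alpha+O(\beta)$. Hence
$|\alpha|\le C(\beta+k/a^2)+o(b)$.

Next let $\gamma$ be even and not identically zero, with $\gamma'\ge0$ on
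$(0,\infty)$. We consider only such $\gamma$ from now on. Then $\Gamma$ is
even, $\Gamma''(0)=E[N\gamma'(N)]>0$, and
\[
\Gamma'(s)=\int_0^\infty\gamma'(x)\{\varphi(x-s)-\varphi(x+s)\}\,dx>0,
\qquad s>0 .
\]
So $\Gamma(s)\ge c\min(1,s^2)$ for some $c>0$, and (\ref{key}) gives
$\beta\le Ck/a^2+o(b)$. The two bounds together show that $b=O(k/a^2)$.

Put $\kappa=\sqrt{k/2}/a$, which tends to zero. Then
\[
\Delta/\kappa=\lambda\mathcal E^2-2\mathcal E,\qquad\text{where}\quad
\mathcal E=aV,\quad \lambda=\frac{|Y|^2+k}{ak}.
\]
The bound $b=O(\kappa^2)$ shows that $\Pr\{|\Delta|>1\}\to0$, and that
$(\Delta/\kappa)1_{\{|\Delta|\le1\}}$ is bounded in $L^2$ with mean tending to
zero. In particular $\Delta/\kappa$ is tight. Since $\mathcal E$ converges to
a standard exponential variable, $\lambda$ is tight too. Let
$(\lambda_\infty,\mathcal E_\infty)$ be a subsequential limit in distribution.
Its components are independent, and
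$\lambda_\infty\mathcal E_\infty^2-2\mathcal E_\infty$ is square integrable
with mean zero. Thus $E\lambda_\infty=1$, and
\[
E(\lambda_\infty\mathcal E_\infty^2-2\mathcal E_\infty)^2
=24E\lambda_\infty^2-24E\lambda_\infty+8\ge8 .
\]
As $\Gamma\ge0$, Fatou's lemma gives
$\liminf\kappa^{-2}E\Gamma(\Delta)\ge4\Gamma''(0)$. Substituting in
(\ref{key}), we get
\begin{equation}\label{ratio}
\liminf\frac{a\delta}k\ \ge\ \frac{\Gamma''(0)}{\osc\psi}
=\frac{E[(1-N^2)\psi(N)]}{2\osc\psi}.
\end{equation}
The equality follows from $\psi\varphi=(\gamma'\varphi)'$ and an integration
by parts.

\emph{Step 5: the choice of $\gamma$.} Let
$\psi_0=1_{[-1,1]}-\Pr\{|N|\le1\}$. Multiply its positive and negative parts
by even smooth cutoffs, and scale down the one with the larger Gaussian
integral. This produces smooth even functions $\psi$ with compact support that
lie between $0$ and $\psi_0$, satisfy $E\psi(N)=0$, and approximate $\psi_0$
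arbitrarily well in $L^2(\varphi)$. In particular $\osc\psi\le1$. For such a
$\psi$, the function $\gamma'(s)=\varphi(s)^{-1}\int_0^s\psi\varphi$ is odd,
has compact support, and is nonnegative on $(0,\infty)$. Its primitive
$\gamma$ with compact support is of the kind used in Step~4, and
$\gamma''(s)-s\gamma'(s)=\psi(s)$. So the right side of (\ref{ratio}) can be
made at least $\frac12E[(1-N^2);|N|\le1]=\varphi(1)$, up to an arbitrarily
small error.
\end{proof}

\begin{theorem}\label{T2}
Let $\delta^*(a,k)$ be defined by (\ref{def}). Then, as $\min(a,k)\to\infty$,
\[
\delta^*(a,k)\sim\TV\bigl(N(0,1),N(0,1+k/a)\bigr).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{T1}. For the lower bound, take any sequence of
choices in (\ref{def}), and pass to a subsequence with
$k/a\to\tau\in[0,\infty]$. Lemma~\ref{L3} covers $\tau=0$, and Lemma~\ref{L2}
covers $0<\tau<\infty$. If $\tau=\infty$, apply Lemma~\ref{L2} to the first
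$\lfloor\tau'a\rfloor$ coordinates of $X$ and let $\tau'\to\infty$.
\end{proof}

The following corollary answers the question of the introduction. We count
only nonredundant sets, that is, lists on which $B_H$ has a nonsingular
covariance matrix.

\begin{corollary}\label{C1}
Let $H$ be a continuous distribution on $\R$, and let $k=k(a)$. Nonredundant
sets $S_1,\ldots,S_k$, depending on $a$, such that
\[
\TV\Bigl(\bigl(D_a(S_j)\bigr)_{j\le k},\ \bigl(B_H(S_j)\bigr)_{j\le k}\Bigr)
\to0\qquad\text{as }a\to\infty
\]
exist if and only if $k=o(a)$. If $k/a\to\infty$, the distance tends to $1$
for every choice of nonredundant sets.
\end{corollary}

\begin{proof}
Necessity and the last assertion follow from Theorem~\ref{T2}. If $k=o(a)$,
apply Theorem~\ref{T1} to $\max(k,\lceil\sqrt a\rceil)$ independent halves and
keep the first $k$.
\end{proof}

\noindent\textbf{Remark 1.} The condition $k\to\infty$ cannot be removed from
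Theorem~\ref{T2}. For every $a$, the standard normal law is exactly the law of
the mean of a Dirichlet process whose base measure is an Askey--Wimp--Kerov
distribution (Kerov 1998; Mergny and Potters 2021; Nakano, Trinh and Trinh
2024). Thus $\delta^*(a,1)=0$. We make no claim about the exact value of
$\delta^*(a,k)$ for other fixed $k$.

\medskip
\noindent\textbf{Example 1 (Proportional dimension).} For $k/a$ tending to
$0.1$, $1$ and $10$, the smallest possible limiting distance is approximately
$0.023$, $0.166$ and $0.520$, respectively.

\medskip
\noindent\textbf{Example 2 (Posterior).} The infimum in (\ref{def}) includes
base measures with atoms, so it covers (\ref{post}). As $n,k\to\infty$, the
posterior law of any $k$ linear functionals is at distance at least
\[
(1-o(1))\,\Lambda\bigl(k/(a+n)\bigr)
\]
from every nonsingular normal law. The term $o(1)$ is uniform in the data, the
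base measure, the functionals and the normal law, and the last two may depend
on the data. The same holds with $a=0$ for the Bayesian bootstrap. In
particular, for fixed $a$, a Bernstein--von Mises theorem in total variation
for a vector of means requires $k=o(n)$, even when the observations are
themselves normal.

\medskip
The empirical process has no such limitation: the mean of $n$ standard normal
vectors is exactly normal in every dimension. The restriction $k=o(a)$ comes
from the random weights of the Dirichlet process, and no choice of base measure
removes it.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al Labadi, L. and Zarepour, M. (2011). The Dirichlet process with large
concentration parameter. arXiv:1109.5261.

Barbour, A. D. (1990). Stein's method for diffusion approximations.
\emph{Probab. Theory Related Fields} {\bf 84}, 297--322.

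Boucheron, S. and Gassiat, E. (2009). A Bernstein--von Mises theorem for
discrete probability distributions. \emph{Electron. J. Stat.} {\bf 3},
114--148.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of
a Dirichlet process. \emph{Ann. Statist.} {\bf 18}, 429--442.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in
search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}
{\bf 23}, 397--423.

Feigin, P. D. and Tweedie, R. L. (1989). Linear functionals and Markov chains
associated with Dirichlet processes. \emph{Math. Proc. Cambridge Philos. Soc.}
{\bf 105}, 579--585.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems.
\emph{Ann. Statist.} {\bf 1}, 209--230.

Gaffi, F., Lijoi, A. and Pr\"unster, I. (2025). Random probability measures
with fixed mean distributions. \emph{Ann. Appl. Probab.} {\bf 35}.

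Ghosal, S. (2000). Asymptotic normality of posterior distributions for
exponential families when the number of parameters tends to infinity.
\emph{J. Multivariate Anal.} {\bf 74}, 49--68.

Hu, Y. and Zhang, J. (2020). Functional central limit theorems for
stick-breaking priors. arXiv:2011.10138.

Joyce, P., Krone, S. M. and Kurtz, T. G. (2002). Gaussian limits associated
with the Poisson--Dirichlet distribution and the Ewens sampling formula.
\emph{Ann. Appl. Probab.} {\bf 12}, 101--124.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a
refined analysis and new skew correction. arXiv:2306.07262.

Kerov, S. (1998). Interlacing measures. \emph{Amer. Math. Soc. Transl. Ser. 2}
{\bf 181}, 35--83.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}.
Cambridge University Press.

Letac, G. and Piccioni, M. (2014). The Dirichlet curve of a probability in
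$\R^d$. arXiv:1405.4744.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap.
\emph{Ann. Statist.} {\bf 15}, 360--375.

Mergny, P. and Potters, M. (2021). Rank one HCIZ at high temperature:
interpolating between classical and free convolutions. arXiv:2101.01810.

Nakano, F., Trinh, H. D. and Trinh, K. D. (2024). Classical beta ensembles and
related eigenvalues processes at high temperature and the Markov--Krein
transform. arXiv:2412.01015.

Peccati, G., Sol\'e, J. L., Taqqu, M. S. and Utzet, F. (2010). Stein's method
and normal approximation of Poisson functionals. \emph{Ann. Probab.}
{\bf 38}, 443--478.

Ray, K. and van der Vaart, A. (2020). On the Bernstein--von Mises theorem for
the Dirichlet process. arXiv:2008.01130.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors.
\emph{Statist. Sinica} {\bf 4}, 639--650.

\endgroup

\appendix
\setcounter{section}{1}
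\setcounter{equation}{0}
\section*{Appendix: Proof of Lemma 1}

Put $s_j=a^{-1}\sum_ig_i^j$. By (\ref{series}),
\[
2D_a(S_j)=\frac aG\cdot\frac1{\sqrt a}\sum_ig_i\varepsilon_{ij},\qquad
\sqrt{T_a}=\frac aG\sqrt{s_2},
\]
where the $\varepsilon_{ij}=2\cdot1_{S_j}(\theta_i)-1$ are independent fair
signs, independent of $(g_i)$. Condition on $(g_i)$ and remove the common
factor $a/G$. We must then compare the $k$-fold products of two laws on $\R$.
One has the characteristic function
\[
\phi(t)=\prod_i\cos(tg_i/\sqrt a).
\]
The other is $N(0,s_2)$, whose density we denote by $q$.

Since $Es_j=(j-1)!$ and $\Var s_j=(2j-1)!/a$, the event
\[
\mathcal G=\bigl\{|s_j-(j-1)!|\le1/2\ \text{ for }j=1,2,4,6\bigr\}
\]
has probability $1-O(1/a)$. Define
\[
\rho(t)=\phi(t)-e^{-s_2t^2/2}\Bigl(1-\frac{s_4t^4}{12a}\Bigr).
\]
We first show that
\begin{equation}\label{L2bd}
E\Bigl[1_{\mathcal G}\int\bigl(\rho(t)^2+\rho'(t)^2\bigr)\,dt\Bigr]
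=O(a^{-4}).
\end{equation}
On $\mathcal G$ we have $\max_ig_i\le(121a)^{1/6}$. So, for large $a$ and
$|t|\le a^{1/4}$, the arguments of all the cosines lie in $[-1,1]$. Expanding
$\log\cos$ gives
\[
\log\phi(t)=-\frac{s_2t^2}2-\frac{s_4t^4}{12a}+r(t),\qquad
|r(t)|\le\frac{Ct^6}{a^2},\quad |r'(t)|\le\frac{C|t|^5}{a^2}.
\]
As $t^4/a\le1$ and $s_2\ge1/2$, it follows that
$|\rho(t)|+|\rho'(t)|\le Ca^{-2}(1+|t|^9)e^{-t^2/4}$ in this range.

For $|t|>a^{1/4}$, the Gaussian term in $\rho$ contributes less than any power
of $1/a$ to (\ref{L2bd}). For the term $\phi$, the exponential formula gives
\[
E\phi(t)^2=\exp\Bigl\{-a\int_0^\infty\sin^2(tg/\sqrt a)\,g^{-1}e^{-g}\,dg
\Bigr\}=(1+4t^2/a)^{-a/4}.
\]
By the Cauchy--Schwarz inequality,
$\phi'(t)^2\le s_1\sum_ig_i\prod_{j\ne i}\cos^2(tg_j/\sqrt a)$. The Mecke
formula then gives $E[1_{\mathcal G}\phi'(t)^2]\le\frac32a(1+4t^2/a)^{-a/4}$.
Finally,
\[
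\int_{|t|>a^{1/4}}(1+4t^2/a)^{-a/4}\,dt
\le(1+4/\sqrt a)^{1-a/4}\int\frac{dt}{1+4t^2/a},
\]
which is also less than any power of $1/a$. This proves (\ref{L2bd}).

In particular, $\phi$ is square integrable almost surely on $\mathcal G$. So
the corresponding law has a density
\[
p=q-\frac{s_4}{12a}\,q^{(4)}+R,
\]
where $R$ has Fourier transform $\rho$. By the Cauchy--Schwarz inequality and
Plancherel's theorem,
\[
\|R\|_1^2\le\pi\int(1+x^2)R(x)^2\,dx=\frac12\int(\rho^2+\rho'^2)\,dt .
\]
Hence $E[1_{\mathcal G}\|R\|_1]=O(a^{-2})$.

Write $A=p-q-R$. On $\mathcal G$ we have $\int A^2/q\le Ca^{-2}$. Considering
separately the points where $|R|\ge|A|$ and those where $|R|<|A|$, we get
\[
(\sqrt p-\sqrt q)^2\le\min\bigl\{|p-q|,\ (p-q)^2/q\bigr\}\le2|R|+4A^2/q .
\]
So the squared Hellinger distance $\mathcal H^2=\int(\sqrt p-\sqrt q)^2$
satisfies $E[1_{\mathcal G}\mathcal H^2]=O(a^{-2})$. The total variation
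distance between the $k$-fold products is at most $\sqrt k\,\mathcal H$.
Averaging over $(g_i)$, the distance in the lemma is at most
\[
\Pr(\mathcal G^c)+\sqrt k\,E[1_{\mathcal G}\mathcal H]\le C\sqrt k/a .
\]
This proves the lemma.\hfill$\square$

\end{document}
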